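\documentclass[aip,amsmath,amssymb,reprint]{revtex4-1}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Worst-case variance of rounded variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sheppard's formula $s^2\approx\sigma^2+w^2/12$ relates the variance $s^2$
of a variable rounded to the unit $w$ to its true variance $\sigma^2$.
It is usually justified for a smooth density and $\sigma\gg w$.
Here it is shown that, for every log-concave and every symmetric unimodal
density, the formula is never wrong by more than $w^2/6$, whatever the
scale, position and smoothness of the density. No other estimate based on
the rounded values has a smaller worst-case bias. For log-concave densities
the bound extends to the whole centered cumulant generating function, which
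rounding raises by at most $w^2t^2/8$ and lowers by at most $w^2t^2/24$.
Furthermore, once $\sigma/w$ exceeds an absolute constant, the largest
rounded standard deviation of a log-concave variable is exactly
$s=(w/2)\coth(w/2\sigma)$, and it is attained only by suitably placed
one-sided exponential distributions.
\end{abstract}

\maketitle

\section{Introduction}

Recording a quantity to a finite unit $w$ changes its variance.
Let $X$ have the density $f$, the mean $\mu$ and the finite variance
$\sigma^2$. Let $N$ be the multiple of $w$ nearest to $X$, with the mean $m$
and the variance $s^2$. (Rounding up or down amounts to a shift of $X$, which
affects none of the bounds below.) With $U=X-N$, we have
\begin{equation}
s^2-\sigma^2=\Var U-2\Cov(X,U).
\end{equation}
If $U$ is treated as uniform and uncorrelated with $X$, this gives
Sheppard's correction,\cite{Sh}
\begin{equation}\label{eq:shep}
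\sigma^2\approx s^2-\frac{w^2}{12}.
\end{equation}
An\cite{An} studied the remainder through its Fourier
series,\cite{Trb,Ja} which is small for a smooth density with $\sigma\gg w$.
Two of the cases examined there behave differently. The remainder survives
as $\sigma\to0$, and for the uniform density it keeps oscillating as
$\sigma\to\infty$. Yet in both cases it stays of the order of $w^2$, although
the covariance above could in principle be as large as $w\sigma/2$.
This suggests a question. If only the general shape of $f$ is known, how
wrong can equation (\ref{eq:shep}) be, and could another formula do better?

We shall find that, if $f$ is log-concave (i.e.\ $\ln f$ is concave, with
the value $-\infty$ allowed) or symmetric and unimodal, then
\begin{equation}\label{eq:strip}
-\frac{w^2}{12}\le s^2-\sigma^2<\frac{w^2}4
\end{equation}
for all $\mu$, $\sigma$ and $w$. Both constants are sharp, and Sheppard's
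$w^2/12$ lies exactly halfway between them. For a log-concave $f$, we also have
\begin{equation}\label{eq:cgf}
-\frac{w^2t^2}{24}\le
\ln\frac{\E e^{t(N-m)}}{\E e^{t(X-\mu)}}\le\frac{w^2t^2}8
\end{equation}
whenever $\E e^{tX}$ is finite. In the log-concave case the upper limit in
equation (\ref{eq:strip}) improves as the rounding becomes finer. For every
$\sigma$,
\begin{equation}\label{eq:fine}
s^2-\sigma^2\le\frac{w^2}6+\frac{w^3}{18\sqrt3\,\sigma},
\end{equation}
and there is an absolute constant $\sigma_0$ such that
\begin{equation}\label{eq:coth}
s\le\frac w2\coth\frac w{2\sigma}\qquad(\sigma\ge\sigma_0w).
\end{equation}
Equality holds in equation (\ref{eq:coth}) if and only if $f$ is a one-sided
exponential density whose endpoint is displaced from a multiple of $w$ by
$\sigma\ln\cosh(w/2\sigma)$ in the direction of its tail.

The closest earlier result is due to Plaue and Gutzeit,\cite{PG}
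who proved (see also Chen\cite{Ch} for bounds of the same order in $w$)
\begin{equation}\label{eq:pg}
\Bigl|s^2-\sigma^2-\frac{w^2}{12}\Bigr|\le
\frac{1+3T_1}{24}w^2+\frac{T_0w^3}{18\sqrt3}+\frac{T_0^2w^4}{256},
\end{equation}
where $T_k=\int|x-\mu|^k|\dd f|$. This needs no shape assumption beyond
$T_0,T_1<\infty$, but it does need the values of $T_0$ and $T_1$. It always
exceeds $w^2/6$, because $T_1\ge1$. For the exponential density its leading
term alone is about $0.26\,w^2$. The extremal examples used below are known
individually: the uniform\cite{Ko,Ja,An} and exponential\cite{Tra} densities
have been worked out exactly, and the correction is known to reverse its sign
for densities that are constant on the rounding cells.\cite{Va}
What appears to be new is that these examples bound the entire classes.

\section{Theory}

From here on $w=1$ and $\Delta=s^2-\sigma^2$. The $j$th cell is
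$[j-1/2,j+1/2)$, and $n(x)$ is the index of the cell containing $x$.
Log-concave densities are taken to be upper semicontinuous.

\subsection{exponential distribution}\label{sec:exp}

The Langevin function
\begin{equation}
L(z)=\coth z-\frac1z=\sum_{k=1}^\infty\frac{2z}{z^2+\pi^2k^2}
\end{equation}
has $L(z)/z$ decreasing in $|z|$, and so $L'(z)\le L(z)/z\le1/3$, with strict
inequalities for $z\ne0$. It also satisfies $1-L^2=L'+2L/z\ge3L'$.
A density proportional to $e^{-\lambda x}$ on an interval $[a,b]$ of length
$\ell$ has $\mu=(a+b)/2-\ell L(z)/2$ and $\sigma^2=\ell^2L'(z)/4$, where
$z=\lambda\ell/2$. Hence it obeys
\begin{equation}\label{eq:trunc}
\sigma^2\le\frac{\ell^2}{12},\qquad(\mu-a)(b-\mu)\ge3\sigma^2.
\end{equation}

The first of these bounds holds for any log-concave density $g$ on $[a,b]$,
by the usual crossing argument.\cite{KN} Let $g_*$ be the truncated
exponential density on $[a,b]$ with the same mean. Unless $g=g_*$, the set
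$\{g>g_*\}$ is an interval, with ends $x_1$ and $x_2$ say, and
$\int(x-x_1)(x-x_2)(g-g_*)\,\dd x<0$. Since the masses and the means agree,
$g$ has the smaller variance. Thus a log-concave density on a cell has
variance at most $1/12$, with equality only for the uniform density on the
whole cell.

Next let $f(x)=\lambda e^{-\lambda(x-a)}$ for $x\ge a$, with $\lambda>0$,
and define
\begin{equation}\label{eq:defs}\begin{split}
&\kappa=\frac12\coth\frac\lambda2,\qquad
a_0=\frac1\lambda\ln\cosh\frac\lambda2,\\
&\eta=a-n(a)-a_0,\qquad\xi=\kappa(e^{\lambda\eta}-1).
\end{split}\end{equation}
For $i\ge1$, the probability that $N\ge n(a)+i$ is
$e^{-\lambda[n(a)+i-1/2-a]}$. Summing the geometric series shows that
$N-n(a)$ has the mean $\kappa+\xi$ and the second moment
$2\kappa(\kappa+\xi)$. We thus recover the known formulas\cite{Tra} in the form
\begin{equation}\label{eq:expo}
m-\mu=\beta+\xi-\eta,\qquad\Delta=\Delta_\lambda-\xi^2,
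\end{equation}
where $\beta=\kappa-\lambda^{-1}-a_0$ and
\begin{equation}\label{eq:dl}
\Delta_\lambda=\kappa^2-\frac1{\lambda^2}
=\frac16+\frac{\lambda^2}{240}+\mathcal O(\lambda^4).
\end{equation}
As $a$ crosses a cell, $\xi$ runs from $-1/2$ to $1/2$. The largest $s$ occurs
at $\eta=0$, where $s=\kappa$. Since $\sigma=1/\lambda$, this is the case of
equality in equation (\ref{eq:coth}).

\subsection{conditioning on the rounding error}

Suppose that $f$ is log-concave. If $j<j'$ and $v<v'$, the points $j+v'$ and
$j'+v$ lie between $j+v$ and $j'+v'$ and have the same sum. This gives the
familiar likelihood-ratio inequality,\cite{Ka}
\begin{equation}\label{eq:rr}
f(j+v)f(j'+v')\le f(j+v')f(j'+v).
\end{equation}
For any real $v$ with $p(v)=\sum_jf(j+v)>0$, let $\E_v$ be the average with
respect to the distribution $f(j+v)/p(v)$ on the integers $j$. For $v$ in the
zeroth cell, this is the distribution of $N$ given $U=v$. If $G$ is
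non-decreasing and $v<v'$, then $p(v)p(v')(\E_vG-\E_{v'}G)$ equals
\begin{multline}
\sum_{j<j'}[G(j')-G(j)]\,[f(j+v')f(j'+v)\\-f(j+v)f(j'+v')]\ge0.
\end{multline}
That is, $\E_vG$ is non-increasing in $v$. On the other hand, replacing $v$
by $v+1$ merely shifts the distribution of $j$ down by one. Consequently
the functions
\begin{equation}
h(v)=\E_vj,\qquad k(v)=\ln\E_ve^{tj}\quad(t>0)
\end{equation}
are non-increasing, with $h(v+1)=h(v)-1$ and $k(v+1)=k(v)-t$. It follows that
$h(U)$ is confined to an interval of length $1$, and $k(U)$ to an interval of
length $t$, however wide $f$ may be.

Given $U$, the variables $X$ and $N$ differ by a constant and have the same
variance. The law of total variance therefore yields
\begin{equation}\label{eq:tv}
\Delta=\Var h(U)-\Var[h(U)+U].
\end{equation}
The first term is at most $1/4$, and so $\Delta<1/4$ unless $h(U)+U$ is
constant. In that case $\Delta=\Var U$, which is again less than $1/4$ because
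$U$ has a density. This is the upper bound in equation (\ref{eq:strip}).

Hoeffding's lemma\cite{Ho} states that $\ln\E e^Z\le\E Z+t^2/8$ if $Z$ lies in
an interval of length $t$. Applying it to $k(U)$, and Jensen's inequality to
$k(U)+tU$, we get
\begin{equation}\begin{split}
\ln\E e^{tN}&=\ln\E e^{k(U)}\le\E k(U)+t^2/8,\\
\ln\E e^{tX}&=\ln\E e^{k(U)+tU}\ge\E k(U)+t(\mu-m).
\end{split}\end{equation}
Subtraction gives the upper bound in equation (\ref{eq:cgf}) for $t>0$.
The case $t<0$ follows on replacing $X$ by $-X$.

Equation (\ref{eq:tv}) also reads $\Delta=-2\Cov[h(U),U]-\Var U$.
Since $h(U)$ is within $1/2$ of a constant, we find, with $\bar u=\E U$,
\begin{equation}\begin{split}
\Delta&\le\E\bigl[|U-\bar u|-(U-\bar u)^2\bigr]\\
&=\tfrac16-\E B_2(\{X-\bar u\}),
\end{split}\end{equation}
where $B_k$ is the Bernoulli polynomial and the braces denote the fractional
part. The integral of $B_2(\{x\})$ over any interval has modulus at most
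$\frac23\max_{[0,1]}|B_3|=1/(18\sqrt3)$. Integrating over the level sets of
$f$, which are intervals, bounds the last expectation by
$\max f/(18\sqrt3)$. A log-concave density satisfies\cite{LV}
$\max f\le1/\sigma$, and equation (\ref{eq:fine}) follows.

\subsection{conditioning on the rounded value}

For the lower bounds we exchange the roles of $N$ and $U$.
Let $c_j=\E(X\mid N=j)$, which increases with $j$. By equation (\ref{eq:rr})
and the same symmetrization as before, $c_j-j=\E(U\mid N=j)$ is
non-increasing. (This contraction property of centroids is familiar from the
design of quantizers.\cite{Ki}) Hence $N-m=Z_1+Z_2$, where
\begin{equation}
Z_1=c_N-\mu,\qquad Z_2=N-c_N-(m-\mu)
\end{equation}
are non-decreasing functions of $N$ with zero mean. Any two non-decreasing
functions of $N$ have a non-negative covariance, and so $\Var Z_1\le s^2$.
The density of $X$ given $N$ is log-concave on a cell, and thus
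\begin{equation}
\sigma^2=\Var Z_1+\E\Var(X\mid N)\le s^2+\frac1{12}.
\end{equation}
This completes equation (\ref{eq:strip}) for log-concave densities.
Equality forces $f$ to be constant on each cell. It therefore occurs precisely
for the uniform densities on unions of consecutive cells.

Every exponential tilt of the density of $X$ given $N$ is also log-concave
on a cell. The conditional cumulant generating function therefore has its
second derivative at most $1/12$ everywhere, which gives
\begin{equation}
\E e^{t(X-\mu)}\le e^{t^2/24}\,\E e^{tZ_1}.
\end{equation}
For either sign of $t$, the function $te^{tZ_1}$ is non-decreasing in $N$, so
\begin{equation}
\E e^{t(N-m)}\ge\E\bigl[e^{tZ_1}(1+tZ_2)\bigr]\ge\E e^{tZ_1}.
\end{equation}
The last two inequalities prove the lower bound in equation (\ref{eq:cgf}).

\subsection{symmetric distribution}

A symmetric unimodal density is a mixture of uniform densities centered at
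$\mu$, as one sees by slicing it along its level sets. The variance of the
mixture is the average of the variances of its components, whereas $s^2$ is
at least the average of their rounded variances. Each component is
log-concave, and so $\Delta\ge-1/12$.

For the upper bound we use $s^2\le\E(N-\mu)^2$. The right side is linear in
$f$, so it suffices to prove $\E(N-\mu)^2-\sigma^2<1/4$ for the uniform
density on an interval $[a,b]$ of length $\ell$. The function
$P(x)=1/4-[x-n(x)]^2$ is continuous, and an integration by parts gives
\begin{equation}\begin{split}
\E(N-\mu)^2-\sigma^2&=\E U^2-2\E[(X-\mu)U]\\&=\frac14-\frac H{2\ell},
\end{split}\end{equation}
where $H=4\int_a^bP\,\dd x-\ell[P(a)+P(b)]$. If the interval lies within one
cell, then $H>0$ by the concavity of $P$ there. Otherwise it consists of
$j\ge0$ whole cells and two end pieces of lengths $u,v\in[0,1]$, and
\begin{multline}
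H=j\Bigl[\frac23-u(1-u)-v(1-v)\Bigr]\\
+(u-v)^2\Bigl(1-\frac{u+v}3\Bigr)+\frac23uv(u+v)>0.
\end{multline}
Equation (\ref{eq:strip}) thus holds for symmetric unimodal densities,
including those with heavy tails.

Unimodality alone is not enough. Put half of the mass uniformly on
$[1/2,1/2+\ell]$, with an integer $\ell$, and the other half uniformly on
$[1/2,1/2+\epsilon]$. The density is decreasing on its support, but
$\Delta\to1/48-\ell/8$ as $\epsilon\to0$.

\section{Best correction for unspecified distribution}

Consider the uniform densities on $[1/2-a,1/2+a]$ with $0<a\le1$, which belong
to both of our classes. All of them are rounded to $0$ or $1$ with equal
probabilities, so $s^2=1/4$, while $\sigma^2=a^2/3$ fills the interval
$(0,1/3]$. This shows that both constants in equation (\ref{eq:strip}) are
sharp. Letting $t\to0$ shows the same for equation (\ref{eq:cgf}).

Moreover, no statistic of the rounded data can distinguish these densities.
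Any estimator of $\sigma^2$ therefore has a worst-case bias of at least $1/6$,
regardless of the sample size and even if the whole distribution of $N$ is
known. By equation (\ref{eq:strip}), the usual unbiased sample variance of the
rounded values, minus $1/12$, has a bias of at most $1/6$. In other words,
Sheppard's correction minimizes the worst-case bias among all estimators, over
either class. No other constant correction does so.

For symmetric unimodal densities, the possible values of $s^2$ at each fixed
$\sigma>0$ are exactly
\begin{equation}\label{eq:fill}
\max\Bigl(0,\sigma^2-\frac1{12}\Bigr)\le s^2<\sigma^2+\frac14.
\end{equation}
If $\sigma^2\le1/12$, the lower end is attained by a uniform density inside
one cell. Otherwise it is attained by a mixture of uniform densities of odd
integer widths centered at $0$. To approach the upper end, mix two uniform
densities centered at $1/2$. Give the first a small half-width $a$ and the
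weight $1-\epsilon$, and choose the width of the second to make the variance
$\sigma^2$. Both components have $m=\mu$, and so
$\Delta\ge(1-\epsilon)(1/4-a^2/3)-\epsilon/12$. These examples are joined by
translations and by mixtures with a common center, along which $\sigma$ is
fixed and $s^2$ is continuous. All intermediate values therefore occur.

It follows that any $s^2\ge1/4$ is compatible with exactly the variances
$\sigma^2\in(s^2-1/4,\,s^2+1/12]$ in this class. Sheppard's estimate is the
midpoint of this interval.

\section{Largest variance for fine rounding}

We return to log-concave densities and prove equation (\ref{eq:coth}),
which may be written as $\Delta\le\Delta_{1/\sigma}$. The difficulty is that
long uniform and truncated exponential densities can also have
$\Delta\approx1/6$. The extremal density is decided only at the order of
$\sigma^{-2}$.

\subsection{comparison with an exponential distribution}

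Let $f=e^{-V}$ be log-concave and write $y=\mu-x$. For the moment let
$\lambda>0$ be arbitrary, and define the signed measure $\omega=f'+\lambda f$,
which includes the jumps of $f$ at the ends of its support.
Integration by parts gives
\begin{equation}\label{eq:mom}
\int\dd\omega=\lambda,\quad\int y\,\dd\omega=1,\quad
\int y^2\dd\omega=\lambda\sigma^2.
\end{equation}
With $\beta$ and $\Delta_\lambda$ as in Sec.~\ref{sec:exp}, put
\begin{equation}\begin{split}
\phi(x)&=[n(x)-\mu-\beta]^2-(x-\mu)^2-\Delta_\lambda,\\
Y(x)&=\int_x^\infty\phi(x')\,e^{-\lambda(x'-x)}\dd x'.
\end{split}\end{equation}
Then $\lambda Y-Y'=\phi$, and so
\begin{equation}\label{eq:Y}
\Delta-\Delta_\lambda\le\int\phi f\,\dd x=\int Y\,\dd\omega.
\end{equation}
This is a tilted form of the Euler--Maclaurin argument behind
equation (\ref{eq:pg}).

Now $\lambda Y(x)$ is the mean of $\phi$ under the exponential distribution
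starting at $x$, which is known from equation (\ref{eq:expo}). Regard $\eta$
and $\xi$ in equation (\ref{eq:defs}) as periodic functions of $a=x$, and let
$\zeta=\xi-\eta$. Then $\lambda Y=\zeta^2-\xi^2+2\zeta(\lambda^{-1}-y)$,
or equivalently
\begin{equation}\label{eq:QR}\begin{split}
Y&=-yQ+(1-\lambda y)R,\\
Q&=\xi^2-\zeta^2,\qquad R=\frac1\lambda\Bigl(\frac{2\zeta}\lambda-Q\Bigr).
\end{split}\end{equation}
As $\lambda\to0$, we have $|\eta|\le1/2+\mathcal O(\lambda)$ and
\begin{equation}
\xi=\eta+\frac{\lambda\eta^2}2
+\lambda^2\Bigl(\frac{\eta^3}6+\frac\eta{12}\Bigr)
+\mathcal O(\lambda^3|\eta|).
\end{equation}
It follows that, uniformly in $x$,
\begin{equation}\label{eq:QRexp}\begin{split}
Q&=[1+\mathcal O(\lambda)]\,\eta^2,\\
R&=\frac\eta6(1-4\eta^2)+\mathcal O(\lambda|\eta|).
\end{split}\end{equation}
In particular, $\Delta-\Delta_\lambda\le\int Y\dd\omega$ remains valid at
$\lambda=0$, with $a_0=0$, $\Delta_0=1/6$ and the limiting $Q$ and $R$.

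We now choose $\lambda$ to be a subgradient of $V$ at $\mu$, reflecting $X$ if
necessary so that $\lambda\ge0$. Inside the support,
$\dd\omega=(\lambda-V')f\,\dd x$. Hence $\omega$ is non-negative to the left of
$\mu$ and non-positive to the right, and the same is true of its atoms.
By equation (\ref{eq:mom}), $\dd q=y\,\dd\omega$ is then a probability measure.
Writing $r=1/y$ and $D=\int\eta^2\dd q$, we obtain for small $\lambda$
\begin{multline}\label{eq:key}
\Delta-\Delta_\lambda\le-[1+\mathcal O(\lambda)]D\\
+\Bigl[\frac16+\mathcal O(\lambda)\Bigr]\int|r-\lambda|\,|\eta|\,\dd q.
\end{multline}
The exponential density of the rate $\lambda$ has $q$ concentrated at the
single point $r=\lambda$, and $D$ measures its misplacement on the grid.

\subsection{limiting shape}

Take any sequence of log-concave densities with $\sigma\to\infty$ and
\begin{equation}\label{eq:hyp}
\Delta\ge\Delta_{1/\sigma}.
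\end{equation}
It suffices to show that some member of the sequence is an exponential
density with $\eta=0$. This proves both equation (\ref{eq:coth}) and its case
of equality. We suppress the index of the sequence and pass to subsequences
freely. The letters $c$ and $C$ denote positive constants independent of the
index.

The normalized densities $F(u)=\sigma f(\mu+\sigma u)$ satisfy\cite{LV}
$F\le1$ and $F(0)\ge1/8$. Their unit mass then forces $F(\pm16)\le1/16$, and
log-concavity gives
\begin{equation}\label{eq:env}
F(u)\le2^{1-|u|/16}.
\end{equation}
By Helly's selection theorem and dominated convergence, we may assume that $F$
converges pointwise and in $L^1$ to a log-concave density $F_\infty$ of zero
mean and unit variance. On compact subsets of the interior of its support, the
concave functions $\ln F$ converge uniformly and have bounded slopes. We may
therefore also assume that $\lambda\sigma\to\Lambda\in[0,\infty)$.

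Fix a compact interval $J$ in the interior of that support, with $0$ in the
interior of $J$, and call $\mu+\sigma J$ the bulk. Let $J'$ be a short fixed
interval just to the right of $J$. On $\mu+\sigma J'$ we have $|y|f\ge c$, and
the integral of $\eta^2$ over this set is at least $c\sigma$. Also
$V'-\lambda$ is at least as large there as anywhere in the bulk. Hence
$D\ge c\sigma(V'-\lambda)$ in the bulk. Arguing in the same way on the left,
we find
\begin{equation}\label{eq:bulk}
\sup_{\rm bulk}|V'-\lambda|\le\frac{CD}\sigma,\qquad
\int_{\rm bulk}|\dd\omega|\le\frac{CD}\sigma.
\end{equation}
Since $|r-\lambda|\,\dd q=|1-\lambda y|\,|\dd\omega|$, the bulk contributes
only $\mathcal O(D/\sigma)$ to the integral in equation (\ref{eq:key}).
Denoting its complement by ``out'', we have
\begin{multline}\label{eq:out}
\Delta-\Delta_\lambda\le-[1-o(1)]D\\
+\Bigl[\frac16+o(1)\Bigr]\int_{\rm out}|r-\lambda|\,|\eta|\,\dd q.
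\end{multline}
On the other hand, $\Delta_\lambda$ is analytic in $\lambda^2$ near zero.
Equations (\ref{eq:dl}) and (\ref{eq:hyp}) and the mean value theorem give
\begin{equation}\label{eq:low}
\Delta-\Delta_\lambda\ge
\Bigl[\frac1{240}+o(1)\Bigr]\Bigl(\frac1{\sigma^2}-\lambda^2\Bigr).
\end{equation}

Outside the bulk, $|r-\lambda|\le C/\sigma$. The last two inequalities thus
imply $D\le C\sqrt D/\sigma+C/\sigma^2$, and so $D\to0$. Equation
(\ref{eq:bulk}), which holds for every $J$, now shows that
$F_\infty(u)\propto e^{-\Lambda u}$ on an interval $[-A,B]$, where $A$ is
finite and $B$ may be infinite.

In the variable $u=-y/\sigma$, the measure $q$ is $-u(F'+\lambda\sigma F)$.
It converges as a distribution to $q_\infty=-u(F_\infty'+\Lambda F_\infty)$,
which is a probability measure carried by the finite ends of $[-A,B]$.
Hence $q\to q_\infty$ weakly.

\subsection{distributions with a compact support}

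Suppose first that $B<\infty$. Under $q_\infty$, the variable $Z=-u$ takes the
two values $A$ and $-B$, each with a positive probability. Equation
(\ref{eq:mom}), applied to $F_\infty$, shows that both $Z$ and $1/Z$ have the
mean $\Lambda$. On these two points, $Z$ is an affine function of $1/Z$ with
the slope $AB$. Therefore
\begin{equation}
1-\Lambda^2=\Cov(Z,1/Z)=AB\Var(1/Z)>0.
\end{equation}
Maximizing the integrand of equation (\ref{eq:out}) over $|\eta|$ gives
\begin{equation}
\Delta-\Delta_\lambda\le
\Bigl[\frac1{144}+o(1)\Bigr]\int_{\rm out}(r-\lambda)^2\dd q.
\end{equation}
By weak convergence, $\sigma^2$ times the last integral tends to $\Var(1/Z)$.
Comparison with equation (\ref{eq:low}) yields
\begin{equation}
\frac{1-\Lambda^2}{240}\le\frac{1-\Lambda^2}{144AB},
\end{equation}
i.e.\ $AB\le5/3$. However, $AB\ge3$ by equation (\ref{eq:trunc}).
This case is therefore impossible.

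\subsection{exponential limit}

It remains that $B=\infty$. Then $\Lambda=A=1$, and $q$ concentrates at
$y/\sigma=1$. Take $J=[-1/2,2]$. The complement of the bulk consists of the
edge $\mathcal E=\{y>\sigma/2\}$ and the tail $\mathcal T=\{y<-2\sigma\}$.
Define
\begin{equation}
\tau=q(\mathcal T),\qquad
W=\int_{\mathcal E}\frac y\sigma(r-\lambda)^2\dd q,
\end{equation}
and note that $\tau\to0$ and $\sigma\omega(\mathcal E)\to1$.

Since $y(r-\lambda)^2\dd q=(1-\lambda y)^2\dd\omega$, equation (\ref{eq:mom})
gives
\begin{equation}
\lambda^2-\frac1{\sigma^2}
=\frac1{\lambda\sigma}\int\frac y\sigma(r-\lambda)^2\dd q.
\end{equation}
The bulk contributes $\mathcal O(D/\sigma^2)$ to this integral, by equation
(\ref{eq:bulk}). We insert this identity in equation (\ref{eq:low}) and combine
it with equation (\ref{eq:out}). Far enough along the sequence, we may use
\begin{equation}
\Bigl[\frac16+o(1)\Bigr]|r-\lambda|\,|\eta|
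\le\frac9{10}\eta^2+\frac{(r-\lambda)^2}{128},
\end{equation}
with the result
\begin{multline}
\Bigl[\frac1{10}-o(1)\Bigr]D\\\le\int_{\rm out}
\Bigl\{\frac1{128}+\Bigl[\frac1{240}+o(1)\Bigr]\frac y\sigma\Bigr\}
(r-\lambda)^2\dd q.
\end{multline}
On $\mathcal T$, the braces are at most $1/128-1/120+o(1)<0$, and
$|r-\lambda|\ge\lambda$. On $\mathcal E$, they are at most $Cy/\sigma$. Hence
\begin{equation}\label{eq:DW}
D+\frac\tau{\sigma^2}\le CW.
\end{equation}

We shall bound $W$ in the opposite direction. The idea is that a log-concave
edge cannot be spread over several cells while avoiding the places where
$\eta$ is not small. Precisely, we claim that
\begin{equation}\label{eq:pair}
I=\iint_{\substack{x,x'\in\mathcal E\\x'<x}}
(x-x')^2\,\dd\omega(x')\,\dd\omega(x)\le CD.
\end{equation}
Note that $\omega\ge0$ on $\mathcal E$ and that
$\int_{\mathcal E}\eta^2\dd\omega\le2D/\sigma$.

If $0<x-x'\le1/2$, then $x-x'\le|\eta(x)|+|\eta(x')|$, whether the two points
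lie in the same cell or in adjacent cells. Such pairs therefore contribute at
most $CD/\sigma^2$ to $I$.

For the remaining pairs, put $z=x-1/2$. Log-concavity and equation
(\ref{eq:env}) show that, for $t\ge0$,
\begin{equation}
f(z-t)\le f(z)\frac{f(\mu-t)}{f(\mu)}\le Cf(z)\,e^{-ct/\sigma}.
\end{equation}
An integration by parts then gives
\begin{multline}\label{eq:far}
\int_{x'<z}(x-x')^2\dd\omega(x')\le\frac{f(z)}4\\
+\int_{-\infty}^z\bigl[2(x-x')+\lambda(x-x')^2\bigr]f(x')\,\dd x'\\
\le C\sigma^2f(x-1/2).
\end{multline}
This has to be integrated over $x$. The possible atom of $\omega$ at the left
end of the support does not contribute, because $f(x-1/2)=0$ there.
For $x\in\mathcal E$ with $f(x-1/2)>0$, and for $x-1/2<x''<x$, we have
$V'(x'')\le V'(x)\le\lambda$ and $f(x'')\ge\min[f(x),f(x-1/2)]$.
Since $\max f\le1/\sigma$, it follows that
\begin{multline}
[\lambda-V'(x)]f(x)f(x-1/2)\\\le\frac1\sigma[\lambda-V'(x'')]f(x'').
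\end{multline}
Multiply by $\eta(x'')^2$, whose integral over any interval of length $1/2$ is
at least $1/96$. Integrating first over $x''$ and then over $x$, we find
\begin{equation}
\int_{\mathcal E}f(x-1/2)\,\dd\omega(x)
\le\frac{48}\sigma\int_{\mathcal E}\eta^2\dd\omega\le\frac{96D}{\sigma^2}.
\end{equation}
Together with equation (\ref{eq:far}), this proves equation (\ref{eq:pair}).

Finally $\sigma W=\int_{\mathcal E}(1-\lambda y)^2\dd\omega$, and splitting
this second moment into a squared mean and a variance gives
\begin{equation}
\sigma\omega(\mathcal E)\,W
=\Bigl[\int_{\mathcal E}(1-\lambda y)\,\dd\omega\Bigr]^2+\lambda^2I.
\end{equation}
By equation (\ref{eq:mom}), the integral of $(1-\lambda y)\,\dd\omega$ over the
whole line vanishes. The bracket is thus minus the integral over the bulk and
$\mathcal T$, and its modulus is at most $C(D+\tau)/\sigma$. Consequently
\begin{equation}
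W\le\frac C{\sigma^2}\bigl[(D+\tau)^2+D\bigr]
=o(1)\Bigl(D+\frac\tau{\sigma^2}\Bigr).
\end{equation}
This is compatible with equation (\ref{eq:DW}) only if eventually
$D=\tau=W=0$. By equation (\ref{eq:bulk}), $\omega$ is then a single atom at
$y=1/\lambda$. Hence $f$ is an exponential density, and $D=0$ places its
endpoint at $\eta=0$. This completes the proof of equation (\ref{eq:coth}).

Since $|s-\sigma|\le w/2$, the result may be inverted to give the sharp lower
limit
\begin{equation}
\sigma\ge w\Big/\ln\frac{2s+w}{2s-w}
\end{equation}
for all sufficiently large $s/w$. The right side is the logarithmic mean of
$s-w/2$ and $s+w/2$. The compactness argument does not provide a value for
$\sigma_0$. We expect equation (\ref{eq:coth}) to hold for every $\sigma$, but
we have not proved this. Equations (\ref{eq:strip})--(\ref{eq:fine}) carry no
such restriction.

\section{Normal distributions}

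As a last illustration, let $X$ be normal and restore the unit $w$.
Then $\E e^{t(X-\mu)}=e^{\sigma^2t^2/2}$, and equation (\ref{eq:cgf}) gives
\begin{equation}
\E e^{t(N-m)}\le\exp\Bigl[\Bigl(\sigma^2+\frac{w^2}4\Bigr)\frac{t^2}2\Bigr]
\end{equation}
for all $t$, $\mu$ and $\sigma$. Treating the rounding error simply as a bounded
variable would give $(\sigma+w/2)^2$ in place of $\sigma^2+w^2/4$.
The constant $1/4$ cannot be lowered, as is seen by letting $\sigma\to0$ with
$\mu$ on a cell boundary. By Chernoff's bound, the average $\bar N$ of $k$
independent rounded values obeys
\begin{equation}
\Pr(|\bar N-m|\ge z)\le2\exp\Bigl[-\frac{kz^2}{2(\sigma^2+w^2/4)}\Bigr].
\end{equation}

To sum up, smoothness and a large $\sigma/w$ make Sheppard's correction nearly
exact, but neither is needed to make it safe. For log-concave or symmetric
unimodal data it is always within $w^2/6$ of the true variance, and nothing
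computed from the rounded values can guarantee more.

\end{document}
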